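# SOCIAL LEARNING IN TIME-VARYING NETWORKS WITH DEPENDENT AND NONSTATIONARY SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Wang proved that the updating rule of Jadbabaie *et al*. leads to correct forecasts, consensus and learning on jointly connected, doubly stochastic networks, when signals are i.i.d. over time. We allow the signals to be arbitrary, correctly modeled processes. We assume that self-reliance and social influence are bounded below, that every cut of the network carries infinite total weight, that some agent has a positive prior on the truth, and that simultaneous signals cannot cancel each other (independence across agents suffices). Then beliefs converge to a common limit, and forecasts of the entire future become correct. With positive priors and likelihoods, a state is eliminated if and only if a series of squared Hellinger distances diverges, which is also the criterion for Bayesian learning. For deterministic networks, our network conditions are necessary as well as sufficient for learning from every informative sequence of independent signals. For uniformly mixing networks, finitely many states and bounded likelihood ratios, we also find the speed of learning and a sharp threshold. If self-reliance decays like $t^{-\alpha}$ and information per period like $t^{-\beta}$, then learning is guaranteed exactly when $3\alpha+\beta\le1$.

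**Key Words:** Social learning, time-varying networks, dependent signals, Hellinger distance, merging of opinions.

## I. INTRODUCTION

People form opinions from their own experience and from the opinions of others, and both sources change over time. Contacts are made and lost. Evidence arrives in bursts, depends on earlier evidence, and may dry up. A theory of social learning should say when a group still finds the truth under such conditions.

Models of social learning are usually divided into Bayesian and non-Bayesian ones [1]. For a single Bayesian observer, the effect of changing evidence is well understood. By the theorems of Kakutani [2] and of Kabanov, Liptser and Shiryaev [3], a false hypothesis is rejected exactly when the squared Hellinger distances between its one-step predictions and the true ones have an infinite sum. By the theorem of Blackwell and Dubins [4], forecasts of the whole future merge with the truth. Non-Bayesian models, following DeGroot [5], replace inference about other agents by averaging, which makes general networks tractable.

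We study the rule of Jadbabaie *et al*. [6], in which an agent averages her own Bayesian posterior with the beliefs of her neighbors. A single-agent version appears in [7]. Liu and Wang [8] extended the results of [6] to jointly connected, doubly stochastic networks and conjectured that double stochasticity is unnecessary. Parasnis, Franceschetti and Touri [9], whose work is the closest to ours, confirmed this. They also proved learning for independent random matrices in the class $\mathcal P^*$ of [10] when well-connected time windows of bounded length recur, and they asked for necessary and sufficient connectivity conditions. Other aggregation rules are treated in [11,12], and rates for arithmetic pooling in [13].

All these network results assume that signals are i.i.d. over time. The proofs in [6,8] use this assumption to find a fixed string of signals that is more likely under the truth than under any distinguishable alternative. No such string need exist when likelihoods change. Correct one-step forecasts are no substitute, since a mixture of false states can predict the next signal perfectly.

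In this paper, we remove the i.i.d. assumption and obtain three results.

1. We prove the Hellinger criterion and strong merging for the network (Theorem 2). Each agent's signals may be any correctly modeled process, the set of states may be countable, and the network may be random or depend on beliefs. We need lower bounds on self-reliance and influence, infinite total weight across every cut, a positive prior on the truth, and a condition against cancellation between agents. The last condition is not needed for i.i.d. signals on finitely many states, so the theorem of [8] is a special case. In general it cannot be omitted.
2. For deterministic networks, we show that our network conditions are exactly those under which every informative sequence of independent signals is learned (Theorem 3).
3. For uniformly mixing networks, finitely many states, bounded likelihood ratios and no cancellation, we find the speed of learning and let self-reliance vanish (Theorems 4 and 5). This leads to the threshold $3\alpha+\beta=1$.

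The main new step shows that the random fluctuation of the posteriors is controlled by the forecast errors, which are summable (Lemma 5). We borrow the logarithmic potential from [6], its time-varying weights from [9], and convex Lyapunov functions for averaging from [10].

Section II describes the model, and Section III states the assumptions and results. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

## II. MODEL DESCRIPTION

### 2.1 Network structure

The agents form the set $V=\{1,\dots,n\}$. At time $t\ge0$, agent $i$ gives weight $a_{ij}(t)$ to agent $j$. The matrix $A(t)=[a_{ij}(t)]$ is row stochastic and may be random. After $A(t)$ is determined, the signals $s_{t+1}=(s^1_{t+1},\dots,s^n_{t+1})$ are observed. Let $\mathcal F_t$ be generated by $s_1,\dots,s_t$ and $A(0),\dots,A(t-1)$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $A(t)$.

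### 2.2 States and beliefs

The set of states $\Theta$ is finite or countable and contains the true state $\theta^*$. The belief $\mu_{i,t}$ of agent $i$ is a probability distribution on $\Theta$, and the priors $\mu_{i,0}$ are deterministic. For $T\subseteq\Theta$, we write $\mu_t(T)$ for the column vector with entries $\mu_{i,t}(T)$.

### 2.3 Signal structure

The signals of agent $i$ lie in a standard Borel space $S_i$ with a $\sigma$-finite reference measure. Under state $\theta$, she describes $s^i_{t+1}$ by a density $\ell_{i,t}(\cdot|\theta)$. This density may depend on $t$ and on $s^i_1,\dots,s^i_t$ in any measurable way.

Throughout, the true state is *correctly modeled*: given $\mathcal G_t$, the signal $s^i_{t+1}$ has density $p_{i,t}:=\ell_{i,t}(\cdot|\theta^*)$. This covers arbitrary signal processes that are independent across agents. It also covers signal vectors that are independent over time but correlated across agents.

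Put $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and define

$$h_{i,t}(\theta)=H^2\big(p_{i,t},\ell_{i,t}(\cdot|\theta)\big),\qquad h_t(\theta)=\sum_i h_{i,t}(\theta),\qquad I(\theta)=\sum_{t\ge0}h_t(\theta).$$

The total information $I(\theta)$ is in general random. The observed likelihood ratio is

$$X_{i,t}(\theta)=\ell_{i,t}(s^i_{t+1}|\theta)/p_{i,t}(s^i_{t+1}).$$

We call $\theta$ *viable* if some agent gives it a positive prior and, for all $i$ and $t$, $\ell_{i,t}(\cdot|\theta)>0$ wherever $p_{i,t}>0$. Thus $\theta^*$ is viable as soon as one agent gives it a positive prior.

### 2.4 Belief updating rule

The one-step forecast and the Bayesian posterior of agent $i$ are

$$m_{i,t}(s)=\sum_\theta\mu_{i,t}(\theta)\ell_{i,t}(s|\theta),\qquad b_{i,t}(\theta|s)=\frac{\mu_{i,t}(\theta)\ell_{i,t}(s|\theta)}{m_{i,t}(s)},$$

with $b_{i,t}(\cdot|s)=\mu_{i,t}$ if $m_{i,t}(s)=0$. Beliefs evolve by

$$\mu_{i,t+1}(\theta)=a_{ii}(t)\,b_{i,t}(\theta|s^i_{t+1})+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta).\tag{1}$$

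### 2.5 Definitions of social learning

Let $P^\theta_{i,t}$ be the law of $(s^i_{t+1},s^i_{t+2},\dots)$ generated by the densities of state $\theta$, given the past signals of agent $i$. The true conditional law given $\mathcal F_t$ is $P^{\theta^*}_{i,t}$. Total variation distance is denoted by $\|\cdot\|$.

**Definition 1** [4]. Agent $i$ *merges strongly to the truth* on a path if

$$\Big\|\sum_\theta\mu_{i,t}(\theta)P^\theta_{i,t}-P^{\theta^*}_{i,t}\Big\|\to0.$$

*Weak merging*, the notion used in [6,8,9], asks for this only over each fixed finite horizon.

**Definition 2** [6]. Agent $i$ *learns the true state* on a path if $\mu_{i,t}(\theta^*)\to1$.

### 2.6 Learning with i.i.d. signals

**Theorem 1** [8]. Let the sets of states and signals be finite, and let the signal vectors be i.i.d. with fixed likelihoods. Let the $A(t)$ be deterministic and doubly stochastic, with all diagonal entries and all nonzero entries at least $\eta>0$. Suppose that the edges that appear in every window of $B$ steps form a strongly connected graph, and that some agent has a positive prior on $\theta^*$. Then, almost surely, all agents merge weakly to the truth and reach a consensus. If each false state is distinguishable from $\theta^*$ by some agent, they all learn the true state almost surely.

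## III. MAIN RESULT

### 3.1 Assumptions

The first three assumptions concern the network. In them, $\eta>0$ is a constant.

**Assumption 1 (Self-Reliance).** $a_{ii}(t)\ge\eta$ for all $i$ and $t$.

**Assumption 2 (Influence).** There are probability vectors $\pi(t)$ with all entries at least $\eta$, such that $\pi(0)$ is deterministic, $\pi(t+1)$ is $\mathcal G_t$-measurable, and

$$\mathbb E[\pi(t+1)^\top A(t)\mid\mathcal F_t]=\pi(t)^\top.\tag{2}$$

**Assumption 3 (Infinite Flow).** Almost surely, the undirected graph that joins $i$ and $j$ when $\sum_t(a_{ij}(t)+a_{ji}(t))=\infty$ is connected.

Assumption 2 is the class $\mathcal P^*$ condition of [10]. It holds with uniform $\pi(t)$ for all doubly stochastic matrices, even if they are chosen as functions of the beliefs. For deterministic matrices with self-reliance, it is characterized by a reciprocity condition in [14]. We impose no threshold on the off-diagonal weights and no bound on the time between communications.

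Every deterministic sequence has probability vectors satisfying (2) [15]. The weight and connectivity hypotheses of Theorem 1 make all entries of every product of $K=(n-1)B$ consecutive matrices at least $\eta^K$. Hence $\pi_i(t)\ge\eta^K$, and Assumptions 1–3 hold without double stochasticity.

The fourth assumption concerns signals observed at the same time.

**Assumption 4 (No Cancellation).** There is $\kappa>0$ such that, almost surely, the conditional law of $s_{t+1}$ given $\mathcal G_t$ satisfies

$$\operatorname{Var}\Big(\sum_i f_i(s^i_{t+1})\Big)\ge\kappa\sum_i\operatorname{Var}f_i(s^i_{t+1})$$

for all $t$ and all bounded measurable $f_1,\dots,f_n$.

This holds with $\kappa=1$ under pairwise conditional independence. It also holds whenever the joint conditional law is at least $\kappa$ times the product of its marginals.

### 3.2 Main result

**Theorem 2.** Let Assumptions 1–3 hold, and let some agent have a positive prior on $\theta^*$. Suppose that either

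(a) Assumption 4 holds, or

(b) $\Theta$ is finite and the likelihoods depend neither on time nor on past signals.

Then, almost surely:

1. all beliefs converge in total variation to one probability distribution $\mu_\infty$, and $\mu_\infty(\theta^*)>0$;
2. $\mu_\infty(\theta)=0$ for every $\theta$ with $I(\theta)=\infty$, and $\mu_\infty(\theta)>0$ for every viable $\theta$ with $I(\theta)<\infty$;
3. all agents merge strongly to the truth.

In particular, if all states are viable, then up to a null set the agents learn the true state if and only if $I(\theta)=\infty$ for every $\theta\ne\theta^*$.

In case (b), $I(\theta)=\infty$ exactly when some agent distinguishes $\theta$ from $\theta^*$. So Theorem 2 contains Theorem 1.

To interpret case (a), suppose that the agents' signal processes are independent under every state. A Bayesian who sees all the signals has likelihood ratio $\prod_i\prod_{r<t}X_{i,r}(\theta)$. For viable $\theta$, this tends to zero exactly on $\{I(\theta)=\infty\}$, up to a null set [2,3]. *The network therefore rejects the same viable states as a Bayesian who sees every signal.*

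The next result shows that the network assumptions cannot be weakened. Call a deterministic sequence $\{A(t)\}$ *fully aggregating* if all agents learn almost surely in every model with the following properties: $\Theta$ is finite, all priors and likelihoods are positive, the likelihoods do not depend on past signals, all signals are independent, and $I(\theta)=\infty$ for every false $\theta$.

**Theorem 3.** A deterministic sequence of row stochastic matrices is fully aggregating if and only if some tail $\{A(t)\}_{t\ge t_0}$ satisfies Assumptions 1–3. If no tail does, there is such a model, with two states and binary signals, in which on every path some agent fails to learn.

For a particular signal structure, weaker conditions may suffice. For i.i.d. signals, [9] also considers self-reliance that is bounded below only during recurring windows, a case that Theorem 2 does not cover.

### 3.3 Speed of learning and vanishing self-reliance

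We now replace Assumptions 1–3 by a mixing condition that allows self-reliance to vanish. We write $x_t\asymp y_t$ when the ratio lies between two positive deterministic constants.

**Assumption 5 (Mixing).** The matrices are deterministic. For some $K\ge1$ and $\rho>0$, all entries of $A(t+K-1)\cdots A(t)$ are at least $\rho$ for every $t$. Moreover, $a_{ii}(t)\asymp a_t$ for all $i$, where $a_t\in(0,1]$ is nonincreasing.

**Assumption 6 (Regular Model).** $\Theta$ is finite, all priors are positive, and Assumption 4 holds. For a bounded deterministic sequence $\delta_t$, and for all $i,t,\theta$,

$$e^{-\delta_t}p_{i,t}\le\ell_{i,t}(\cdot|\theta)\le e^{\delta_t}p_{i,t}.$$

The networks of Theorem 1 satisfy Assumption 5 with $a_t=1$, whether or not they are doubly stochastic. Under Assumption 5, the deterministic solution of (2) is unique and has $\pi_i(t)\ge\rho$. Put

$$w_i(t)=\pi_i(t+1)a_{ii}(t),\qquad J_t(\theta)=\sum_{r<t}\operatorname{Var}\Big(\sum_iw_i(r)X_{i,r}(\theta)\,\Big|\,\mathcal F_r\Big).$$

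**Theorem 4.** Under Assumptions 5 and 6, $J_t(\theta)\asymp\sum_{r<t}a_r^2h_r(\theta)$. There are constants $0<c\le C$ such that, almost surely on the event

$$J_t(\theta)\to\infty,\qquad\liminf_{t\to\infty}a_tJ_t(\theta)>0,\tag{3}$$

every agent satisfies $-CJ_t(\theta)\le\log\mu_{i,t}(\theta)\le-cJ_t(\theta)$ for all large $t$. If also $a_t\delta_t\to0$, then almost surely on the same event

$$\log\mu_{i,t}(\theta)/J_t(\theta)\to-1/2.$$

When $a_t=1$, condition (3) is simply $I(\theta)=\infty$. When $a_t\to0$, its second part is sharp for power laws.

**Theorem 5.** Let $\alpha,\beta\ge0$, and fix any network satisfying Assumption 5 with $a_t=(t+1)^{-\alpha}$. Consider the models that satisfy Assumption 6 and, for some $c>0$, have $h_t(\theta)\ge ct^{-\beta}$ for all false $\theta$ and all large $t$.

1. If $3\alpha+\beta\le1$, all agents learn almost surely in every such model.
2. If $3\alpha+\beta>1$, there is such a model, with three states and binary signals, in which with probability at least $1/2$ no agent learns.

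## IV. THEORETICAL ANALYSIS

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. Indices $i,t$ are dropped when they are fixed. The symbols $\mathbb E_p$ and $\operatorname{Var}_p$ refer to integration over one signal with density $p$. We use $w_i(t)=\pi_i(t+1)a_{ii}(t)$ throughout, together with

$$\varepsilon_{i,t}=H^2(p_{i,t},m_{i,t}),\qquad\varepsilon_t=\sum_i\varepsilon_{i,t},\qquad z_t(T)=\pi(t)^\top\mu_t(T).$$

Sections 4.1–4.4 prove Theorem 2 and assume its hypotheses.

### 4.1 Summability of forecast errors and fluctuations

We start with a form of the Robbins–Siegmund lemma [16].

**Lemma 1.** Let $V_t\ge0$ be finite and $\mathcal F_t$-measurable. Let $u_t,v_t\ge0$ be $\mathcal F_{t+1}$-measurable, with $u_t$ uniformly bounded. Suppose that

$$\mathbb E[V_{t+1}+v_t-u_t\mid\mathcal F_t]\le V_t.$$

Then, almost surely on $\{\sum u_t<\infty\}$, $V_t$ converges and $\sum v_t<\infty$.

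*Proof.* After conditioning on its initial value, $V_t+\sum_{r<t}(v_r-u_r)$ is a supermartingale. Stopped when $\sum_{r<t}u_r$ first exceeds $N$, it is bounded below and so converges. Let $N\to\infty$. ∎

**Lemma 2.** If $\theta$ is viable, then almost surely $\mu_{i,t}(\theta)>0$ for all $i$ and all large $t$.

*Proof.* By Assumption 1, the nonempty set $W_t=\{i:\mu_{i,t}(\theta)>0\}$ is nondecreasing, so it is eventually constant. Fix a nonempty proper subset $W$ of $V$, and put

$$V_t=\sum_{i\notin W}\pi_i(t),\qquad u_t=\sum_{i\notin W,\,j\in W}\pi_i(t+1)a_{ij}(t),\qquad v_t=\sum_{i\in W,\,j\notin W}\pi_i(t+1)a_{ij}(t).$$

By (2), $\mathbb E[V_{t+1}+v_t-u_t\mid\mathcal F_t]=V_t$. If $W_t=W$ for all large $t$, then $u_t=0$ for all large $t$, and Lemma 1 gives $\sum v_t<\infty$. Since $\pi_i\ge\eta$, this contradicts Assumption 3. ∎

**Lemma 3.** Almost surely, $\liminf_t\mu_{i,t}(\theta^*)>0$ for all $i$, and $\sum_t\sum_iw_i(t)\varepsilon_{i,t}<\infty$.

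*Proof.* Suppose that all $\mu_{j,t}(\theta)$ are positive, and put $U_{i,t}(\theta)=\ell_{i,t}(s^i_{t+1}|\theta)/m_{i,t}(s^i_{t+1})$. Concavity of the logarithm in (1) gives

$$-\log\mu_{i,t+1}(\theta)\le-\sum_ja_{ij}(t)\log\mu_{j,t}(\theta)-a_{ii}(t)\log U_{i,t}(\theta).\tag{4}$$

Since $\log x\le2(\sqrt x-1)$, we have $\mathbb E[\log U_{i,t}(\theta^*)\mid\mathcal G_t]\ge\varepsilon_{i,t}$.

Fix $t_0$, and work on the event that all $\mu_{i,t_0}(\theta^*)$ are positive. For $t\ge t_0$, let $V_t=-\sum_i\pi_i(t)\log\mu_{i,t}(\theta^*)$. By (4) and (2),

$$\mathbb E\Big[V_{t+1}+\sum_iw_i(t)\varepsilon_{i,t}\,\Big|\,\mathcal F_t\Big]\le V_t.$$

Lemma 1 gives both claims on this event. By Lemma 2, the union of these events over $t_0$ has probability one. ∎

Since $w_i(t)\ge\eta^2$, it follows that $\sum_t\varepsilon_t<\infty$ almost surely.

**Lemma 4.** Let $p,m$ be densities and let $f$ take values in $[0,1]$. Put $\varepsilon=H^2(p,m)$ and $\sigma^2=\operatorname{Var}_pf$. Then

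$$|\mathbb E_pf-\mathbb E_mf|\le2\sigma\sqrt\varepsilon+\varepsilon,\qquad\operatorname{Var}_mf\le2\sigma^2+2\varepsilon.$$

*Proof.* Let $g=f-\mathbb E_pf$, so that $|g|\le1$. For the first bound, integrate $g$ against

$$m-p=2\sqrt p\,(\sqrt m-\sqrt p)+(\sqrt m-\sqrt p)^2$$

and use the Cauchy–Schwarz inequality. For the second, integrate $g^2$ against $m\le2p+2(\sqrt m-\sqrt p)^2$. ∎

For $T\subseteq\Theta$, define

$$d_{i,t}(T)=b_{i,t}(T|s^i_{t+1})-\mu_{i,t}(T),\qquad\sigma_{i,t}^2(T)=\operatorname{Var}_{p_{i,t}}b_{i,t}(T|\cdot),\qquad\sigma_t^2(T)=\sum_i\sigma_{i,t}^2(T).$$

The mean of $b_{i,t}(T|\cdot)$ under $m_{i,t}$ is $\mu_{i,t}(T)$. Hence Lemma 4 gives

$$\big|\mathbb E[d_{i,t}(T)\mid\mathcal G_t]\big|\le2\sigma_{i,t}(T)\sqrt{\varepsilon_{i,t}}+\varepsilon_{i,t}.\tag{5}$$

The right side need not be summable merely because $\varepsilon_t$ is. The next lemma supplies what is missing.

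**Lemma 5.** For each $T\subseteq\Theta$, $\sum_t\sigma_t^2(T)<\infty$ almost surely.

*Proof.* **Case (a).** By (1), $z_{t+1}(T)=y+\xi$, where

$$y=\pi(t+1)^\top A(t)\mu_t(T)\in[0,1],\qquad\xi=\sum_iw_i(t)d_{i,t}(T).$$

Let $\psi(z)=2z-z^2$, which is concave and increasing on $[0,1]$. Then $\psi(y+\xi)=\psi(y)+2(1-y)\xi-\xi^2$. Assumption 4 gives

$$\mathbb E[\xi^2\mid\mathcal G_t]\ge\kappa\eta^4\sigma_t^2(T).$$

By (5) and the inequality between arithmetic and geometric means,

$$2\big|\mathbb E[\xi\mid\mathcal G_t]\big|\le\tfrac12\kappa\eta^4\sigma_t^2(T)+\big(2+8\kappa^{-1}\eta^{-4}\big)\varepsilon_t.$$

By (2), $\mathbb E[y\mid\mathcal F_t]=z_t(T)$. Jensen's inequality now yields

$$\mathbb E[\psi(z_{t+1}(T))\mid\mathcal F_t]\le\psi(z_t(T))-c\,\sigma_t^2(T)+C\varepsilon_t,\tag{6}$$

with constants independent of $T$. Apply Lemma 1.

**Case (b).** Here we look one signal ahead, as in [6]. Fix $i$, and let $\bar\Theta_i$ be the set of states whose signal law for agent $i$ is $p_i$. For $\theta\notin\bar\Theta_i$, choose a set $F\subseteq S_i$ such that $\varphi(\theta')=\int_F\ell_i(\cdot|\theta')$ satisfies $\Delta:=|\varphi(\theta)-\varphi(\theta^*)|>0$. Put

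$$f_t(s)=\sum_{\theta'}b_{i,t}(\theta'|s)\varphi(\theta').$$

By (1), $\int_Fm_{i,t+1}$ equals $a_{ii}(t)f_t(s^i_{t+1})$ plus a $\mathcal G_t$-measurable term. It also differs from $\varphi(\theta^*)$ by at most $\sqrt{\varepsilon_{i,t+1}}$. Therefore

$$\eta^2\operatorname{Var}_pf_t\le\mathbb E[\varepsilon_{i,t+1}\mid\mathcal F_t].$$

Lemma 1 with $V_t=0$ gives $\sum_t\operatorname{Var}_pf_t<\infty$, and Lemma 4 then gives $\sum_t\operatorname{Var}_mf_t<\infty$. Direct calculation shows that

$$\operatorname{Cov}_m(1_F,f_t)=\operatorname{Var}_{\mu_{i,t}}\varphi\ge\mu_{i,t}(\theta)\mu_{i,t}(\theta^*)\Delta^2.$$

The square of the left side is at most $\operatorname{Var}_mf_t$. By Lemma 3, $\sum_t\mu_{i,t}(\theta)^2<\infty$. Since $\Theta$ is finite, $r_t=\mu_{i,t}(\Theta\setminus\bar\Theta_i)$ is square summable.

For large $t$ we have $p/m\le1/\mu_{i,t}(\theta^*)<\infty$. On $\bar\Theta_i$, the posterior is $p/m$ times the prior. It follows that

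$$|b_{i,t}(T|\cdot)-\mu_{i,t}(T)|\le r_t+2|p/m-1|.$$

Moreover,

$$\mathbb E_p(p/m-1)^2=\int\frac pm\Big(1+\sqrt{p/m}\Big)^2(\sqrt p-\sqrt m)^2\le\frac{4\varepsilon_{i,t}}{\mu_{i,t}(\theta^*)^2}.$$

Thus $\sigma_{i,t}^2(T)\le2r_t^2+32\varepsilon_{i,t}/\mu_{i,t}(\theta^*)^2$, which is summable. ∎

### 4.2 Proof of convergence to a consensus

**Part 1 (A single state).** Fix $\theta$. Write $x_{i,t}=\mu_{i,t}(\theta)$, $d_{i,t}=d_{i,t}(\theta)$ and $\bar x_t=A(t)x_t$, so that

$$x_{i,t+1}=\bar x_{i,t}+a_{ii}(t)d_{i,t}.$$

Let $u_t=\sigma_t^2(\theta)+\varepsilon_t$. This sequence is bounded and almost surely summable. By (5) and $|d_{i,t}|\le1$, both $|\mathbb E[d_{i,t}\mid\mathcal G_t]|$ and $\mathbb E[d_{i,t}^2\mid\mathcal G_t]$ are at most $2u_t$. In particular, $d_{i,t}\to0$ by Lemma 1.

For each integer $k\ge1$, Taylor's formula and convexity give

$$\mathbb E[x_{i,t+1}^k\mid\mathcal G_t]\le\bar x_{i,t}^k+C_ku_t\le\sum_ja_{ij}(t)x_{j,t}^k+C_ku_t.$$

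By (2) and Lemma 1, $\sum_i\pi_i(t)x_{i,t}^k$ converges almost surely. For $k=2$, Assumption 1 gives the sharper bound

$$\bar x_i^2=\sum_ja_{ij}x_j^2-\sum_{j<l}a_{ij}a_{il}(x_j-x_l)^2\le\sum_ja_{ij}x_j^2-\eta\sum_ja_{ij}(x_i-x_j)^2.$$

Lemma 1 then also yields

$$\sum_t\sum_{i,j}a_{ij}(t)(x_{i,t}-x_{j,t})^2<\infty.\tag{7}$$

Since $(\bar x_i-x_i)^2\le\sum_ja_{ij}(x_j-x_i)^2$, we conclude that $x_{i,t+1}-x_{i,t}\to0$.

All moments of the measures $\nu_t=\sum_i\pi_i(t)\delta_{x_{i,t}}$ on $[0,1]$ converge, so $\nu_t$ converges weakly to some $\nu$. If $y$ is a limit point of $x_{i,t}$, every closed neighborhood of $y$ has $\nu$-mass at least $\eta$. Hence $\nu(\{y\})\ge\eta$, and $x_{i,t}$ has finitely many limit points. The limit points of a bounded sequence with vanishing increments form an interval, so $x_{i,t}$ converges.

By (7), the limits agree along every edge of the graph in Assumption 3. Call the common limit $\mu_\infty(\theta)$. Lemma 3 gives $\mu_\infty(\theta^*)>0$.

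**Part 2 (No mass is lost).** Let $Z=1-\sum_\theta\mu_\infty(\theta)\ge0$. If $\Theta$ is finite, then $Z=0$. Otherwise we are in case (a). Let $T_k$ be the complement of the first $k$ states, so that $\lim_tz_t(T_k)\ge Z$.

Fix $t_0$ and $\delta>0$, and let $\tau$ be the first $t\ge t_0$ with $\sum_{r=t_0}^t\varepsilon_r>\delta$. This is a stopping time, because $\varepsilon_t$ is $\mathcal F_t$-measurable. Summing (6) over $t_0\le t<\tau$ and using Fatou's lemma gives

$$\mathbb E[\psi(Z)1_{\{\tau=\infty\}}]\le\mathbb E\,\psi(z_{t_0}(T_k))+C\delta.$$

Let $k\to\infty$, which removes the first term on the right. Then let $t_0\to\infty$, which makes $\mathbb P(\tau=\infty)\to1$, and finally let $\delta\to0$. We obtain $Z=0$ almost surely. Scheffé's lemma gives convergence in total variation and proves statement 1.

### 4.3 Proof of the learning criterion

**Part 1 (Infinite information eliminates a state).** If $\mu=\mu_{i,t}(\theta)>0$ and $\ell=\ell_{i,t}(\cdot|\theta)$, then

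$$\operatorname{Var}_mb_{i,t}(\theta|\cdot)=\mu^2\int_{m>0}\frac{(\ell-m)^2}{m}\ge\mu^2H^2(\ell,m).$$

Also $h_{i,t}(\theta)\le2H^2(\ell,m)+2\varepsilon_{i,t}$. By Lemma 4,

$$\mu_{i,t}(\theta)^2h_{i,t}(\theta)\le4\sigma_{i,t}^2(\theta)+6\varepsilon_{i,t}.$$

The right side is summable. Hence $\mu_\infty(\theta)>0$ implies $I(\theta)<\infty$.

**Part 2 (Finite information does not).** Let $\theta$ be viable, and write $X=X_{i,t}(\theta)$ and $h=h_{i,t}(\theta)$. Conditionally on $\mathcal G_t$,

$$\mathbb E(1-\sqrt X)=h/2,\qquad\mathbb E(1-\sqrt X)^2\le h.\tag{8}$$

The first two formulas do not require viability. They show that the event $G_{i,t}=\{X\ge1/4\}$ fails with conditional probability at most $4h$. On $G_{i,t}$,

$$-\log X\le2(1-\sqrt X)+2(1-\sqrt X)^2.$$

The right side is positive off $G_{i,t}$, so $\mathbb E[-1_{G_{i,t}}\log X\mid\mathcal G_t]\le3h$.

Next, $\log(m/p)\le2(\sqrt{m/p}-1)$. The right side has nonpositive mean and is at least $-2$. Therefore $\mathbb E[1_{G_{i,t}}\log(m/p)\mid\mathcal G_t]\le8h$. Since $U_{i,t}(\theta)=Xp/m$, whenever $\mu_{i,t}(\theta)>0$ we have

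$$\mathbb E[-1_{G_{i,t}}\log U_{i,t}(\theta)\mid\mathcal G_t]\le11h.\tag{9}$$

Fix $t_0$. Let $\mathcal E_t$ be the event that all $\mu_{i,t_0}(\theta)$ are positive and that $G_{i,r}$ holds for all $i$ and $t_0\le r<t$. Put

$$V_t=-1_{\mathcal E_t}\sum_i\pi_i(t)\log\mu_{i,t}(\theta).$$

On $\mathcal E_t$, define

$$\Lambda_i=-\sum_ja_{ij}(t)\log\mu_{j,t}(\theta)-a_{ii}(t)1_{G_{i,t}}\log U_{i,t}(\theta).$$

This is nonnegative because $\mu_{i,t}(\theta)U_{i,t}(\theta)\le1$. On $\mathcal E_{t+1}$ it is at least $-\log\mu_{i,t+1}(\theta)$, by (4). Hence $V_{t+1}\le1_{\mathcal E_t}\sum_i\pi_i(t+1)\Lambda_i$, and (2) and (9) give

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+11h_t(\theta).$$

On $\{I(\theta)<\infty\}$, Lemma 1 shows that $V_t$ converges for every $t_0$, and that only finitely many $G_{i,t}$ fail. By Lemma 2, there is then a $t_0$ for which all $\mathcal E_t$ hold. Thus $\mu_\infty(\theta)>0$, which proves statement 2.

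### 4.4 Proof of strong merging to the truth

We follow the idea of [4]. Fix $i$ and any $\theta$, and put

$$Y_t=\sup_{k\ge0}\Big(1-\prod_{r=t}^{t+k}X_{i,r}(\theta)\Big)^+.$$

Total variation on the sequence space is the supremum of the total variations over finite horizons. Hence

$$\|P^\theta_{i,t}-P^{\theta^*}_{i,t}\|\le\mathbb E[Y_t\mid\mathcal F_t].$$

On $\{I(\theta)<\infty\}$, formula (8) and martingale convergence show that $\sum_r(\sqrt{X_{i,r}}-1)$ and $\sum_r(\sqrt{X_{i,r}}-1)^2$ both converge. Thus $Y_t\to0$ on this event.

For every $t_0$, Lévy's upward theorem gives

$$\limsup_t\mathbb E[Y_t\mid\mathcal F_t]\le\lim_t\mathbb E\Big[\sup_{r\ge t_0}Y_r\,\Big|\,\mathcal F_t\Big]=\sup_{r\ge t_0}Y_r.$$

So $\|P^\theta_{i,t}-P^{\theta^*}_{i,t}\|\to0$ almost surely on $\{I(\theta)<\infty\}$. By statement 2, this holds for every $\theta$ with $\mu_\infty(\theta)>0$. The distance in Definition 1 is at most

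$$\|\mu_{i,t}-\mu_\infty\|+\sum_\theta\mu_\infty(\theta)\|P^\theta_{i,t}-P^{\theta^*}_{i,t}\|,$$

which tends to zero by dominated convergence. This completes the proof of Theorem 2. ∎

### 4.5 Proof of the network characterization

Positive priors and likelihoods keep all beliefs positive. If a tail satisfies Assumptions 1–3, we may therefore condition on $\mathcal F_{t_0}$ and apply Theorem 2(a) from time $t_0$.

Now suppose that no tail does, and take deterministic probability vectors satisfying (2) [15]. Let $\Theta=\{\theta^*,\theta\}$, with uniform priors. Under $\theta^*$, all signals are independent fair coins. Under $\theta$, selected signals show heads with probability $3/4$ and the others are fair. Selecting infinitely many signals makes $I(\theta)=\infty$. An unselected signal has $d_{i,t}=0$.

First suppose that $\liminf_tw_i(t)=0$ for some $i$. Choose times $t_1<t_2<\cdots$ with $\sum_kw_i(t_k)\le1/4$, and select the signals $s^i_{t_k+1}$. Since

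$$z_{t+1}(\theta)-z_t(\theta)=\sum_jw_j(t)d_{j,t}(\theta),$$

we have $z_t(\theta)\ge1/4$ for all $t$ on every path.

Otherwise, a tail satisfies Assumptions 1 and 2, so Assumption 3 fails. There are then a nonempty proper set $W\subset V$ and a time $t_0$ with

$$\sum_{t\ge t_0}\sum_{i\in W,\,j\notin W}a_{ij}(t)\le1/4.$$

Select all signals after time $t_0$ of one agent outside $W$. The quantity $\min_{i\in W}\mu_{i,t}(\theta)$ equals $1/2$ at time $t_0$. At step $t$ it falls by at most $\sum_{i\in W,j\notin W}a_{ij}(t)$, so it stays at least $1/4$. This proves Theorem 3. ∎

### 4.6 Proof of the learning rate

Assume Assumptions 5 and 6. Fix $\theta$, omit it from the notation, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$.

**Part 1 (Forecast errors).** The proof of Lemma 3 applies with $t_0=0$, since it then needs only Assumption 2 and positive beliefs. As $w_i(t)\asymp a_t$, it gives $\sum_ta_t\varepsilon_t<\infty$. Let $R_t=\sum_{r<t}\varepsilon_r$. If $a_t\not\to0$, then $R_t$ is bounded. If $a_t\to0$, Kronecker's lemma gives $a_tR_t\to0$. In both cases,

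$$R_t=o(J_t)\quad\text{on the event (3)}.\tag{10}$$

**Part 2 (Beliefs are comparable).** Let $L=\sup_t\delta_t$. We have $e^{-2\delta_t}\le U_{i,t}\le e^{2\delta_t}$, so entrywise

$$e^{-2L}A(t)\mu_t\le\mu_{t+1}\le e^{2L}A(t)\mu_t.$$

Iterating $K$ times and using Assumption 5 gives $q_{i,t}:=\mu_{i,t}/z_t\asymp1$ for $t\ge K$. Moreover,

$$z_{t+1}=z_t(1+\xi_t),\qquad\xi_t=\sum_iw_i(t)q_{i,t}(U_{i,t}-1).$$

Since $\sum_iw_i(t)q_{i,t}\le1$, we have $1+\xi_t\in[e^{-2L},e^{2L}]$. For $t\ge K$, both $|\xi_t|$ and $\|\mu_{t+1}-A(t)\mu_t\|_\infty/z_t$ are at most $Ca_t\delta_t$.

Call the largest entry of a vector minus its smallest entry its *spread*. A stochastic matrix does not increase the spread, and $K$ consecutive matrices multiply it by at most $1-\rho$. Suppose that $a_t\delta_t\to0$. For fixed $N$, we then have $z_{t-NK}/z_t\to1$, and $\mu_t$ differs by $o(z_t)$ from the image of $\mu_{t-NK}$ under $NK$ consecutive matrices. So the spread of $\mu_t/z_t$ has limit superior at most $C(1-\rho)^N$. Letting $N\to\infty$ gives $q_{i,t}\to1$.

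**Part 3 (The logarithm).** Bounded likelihood ratios give $\mathbb E_tX_{i,t}=1$ and $\mathbb E_t(X_{i,t}-1)^2\asymp h_{i,t}$. By Assumption 4 and the Cauchy–Schwarz inequality,

$$\omega_t:=J_{t+1}-J_t\asymp a_t^2h_t.$$

This proves the first claim of Theorem 4.

For $t\ge K$, put $\xi_t^0=\sum_iw_i(t)q_{i,t}(X_{i,t}-1)$. The same two inequalities give $\mathbb E_t(\xi_t^0)^2\asymp\omega_t$. If all $q_{i,t}\to1$, they give $\mathbb E_t(\xi_t^0)^2=(1+o(1))\omega_t$.

Let $Q=p/m$, evaluated at the observed signal. Then $U-1=(X-1)+X(Q-1)$. Since $Q\asymp1$, both $\mathbb E_t(Q-1)^2$ and $\mathbb E_t(Q-1)=\int(p-m)^2/m$ are at most $C\varepsilon_{i,t}$. Also

$$\mathbb E_t(U-1)=\mathbb E_t[(X-1)(Q-1)]+\mathbb E_t(Q-1).$$

The Cauchy–Schwarz inequality therefore gives

$$|\mathbb E_t\xi_t|+\big|\mathbb E_t\xi_t^2-\mathbb E_t(\xi_t^0)^2\big|\le C\big(\sqrt{\omega_t\varepsilon_t}+\varepsilon_t\big).$$

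Summed up to time $t$, the right side is at most $C(\sqrt{J_tR_t}+R_t)$. By (10), this is $o(J_t)$ on the event (3).

On the range of $\xi_t$, we have $\xi-C\xi^2\le\log(1+\xi)\le\xi-c\xi^2$. If $a_t\delta_t\to0$, both constants may be replaced by $1/2+o(1)$. Hence $\sum_{r<t}\mathbb E_r\log(1+\xi_r)$ eventually lies between $-CJ_t$ and $-cJ_t$, and it equals $-(1/2+o(1))J_t$ when $a_t\delta_t\to0$.

The difference between this sum and $\log(z_t/z_0)$ is a martingale with bounded increments and predictable quadratic variation $O(J_t)$. By the strong law for martingales, it is $o(J_t)$ almost surely on (3). Finally, $\log\mu_{i,t}=\log z_t+O(1)$. This proves Theorem 4. ∎

### 4.7 Proof of the threshold

**Part 1 (For $3\alpha+\beta\le1$).** For every false state and all large $t$, we have $J_t\ge c\sum_{1\le r<t}r^{-2\alpha-\beta}$, with a possibly smaller $c$. If $\alpha=0$, this diverges. If $\alpha>0$, then $2\alpha+\beta<1$ and $a_tJ_t\ge ct^{1-3\alpha-\beta}\ge c$. So (3) holds, and Theorem 4 gives learning.

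**Part 2 (For $3\alpha+\beta>1$).** Let $\Theta=\{\theta^*,\theta_+,\theta_-\}$, with uniform priors. Under $\theta^*$, all signals are independent and uniform on $\{-1,1\}$. All likelihoods equal $1/2$, except those of agent 1 at times $t\ge t_0$, where $t_0$ will be chosen large. These are

$$\ell_{1,t}(s|\theta_\pm)=(1+s\gamma_t^\pm)/2.$$

Put $g_t=t^{-\beta/2}/4$.

If $\alpha=0$, take $\gamma_t^\pm=\pm g_t$. Then $I(\theta_\pm)<\infty$, because $\beta>1$. Assumptions 1–3 hold, since every window of $K$ steps carries weight at least $\rho$ across every cut. By Theorem 2, almost surely no agent learns.

Now let $\alpha>0$. The idea is to use a small forecast error to keep the two false states in balance. Define

$$x^\pm=\mu_{1,t}(\theta_\pm),\qquad D_t=z_t(\theta_+)-z_t(\theta_-),\qquad\phi=(\log t)^2a_tg_t\operatorname{sgn}D_t,$$

with $\operatorname{sgn}0=1$. Let $\tau$ be the first $t\ge t_0$ with $|D_t|>1/10$ or $|z_t(\theta^*)-1/3|>1/20$. For $t_0\le t<\tau$, set

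$$\gamma_t^+=g_tx^-+\phi,\qquad\gamma_t^-=-g_tx^++\phi.$$

For $t\ge\tau$, set $\gamma_t^\pm=\pm g_t$. All beliefs are functions of the past signals of agent 1, so these likelihoods are of the form allowed in Section 2.3.

The spread of each belief vector is zero at $t_0$, and each Bayesian update adds at most $Ca_{t_0}$ to it. By the contraction noted in Section 4.6, it never exceeds $CKa_{t_0}/\rho$. Take $t_0$ so large that this bound is at most $1/20$ and that $|\phi|\le g_t/25$ for $t\ge t_0$. Before $\tau$ we have $z_t(\theta_\pm)\ge1/4$, and hence

$$\mu_{i,t}(\theta_\pm)\ge1/5\quad\text{for all }i.\tag{11}$$

Consequently $4g_t/25\le|\gamma_t^\pm|\le26g_t/25$ for all $t\ge t_0$. The model thus satisfies Assumption 6, and $h_t(\theta_\pm)\asymp t^{-\beta}$. In view of (11), it remains to show that $\mathbb P(\tau<\infty)\le1/2$.

Before $\tau$, the forecast of agent 1 is $(1+sf)/2$, where $f=(x^++x^-)\phi$. Writing $s=s^1_{t+1}$, we find

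$$z_{t+1}(\theta^*)-z_t(\theta^*)=-w_1(t)\mu_{1,t}(\theta^*)\frac{sf}{1+sf},\qquad D_{t+1}-D_t=w_1(t)\,\Gamma\,\frac{s}{1+sf},$$

where

$$\Gamma=2g_tx^+x^-+(x^+-x^-)(\phi-f)\in[g_t/25,\,g_t].$$

Note that $\mathbb E_t[s/(1+sf)]=-f/(1-f^2)$.

The increment of $z_t(\theta^*)$ has conditional mean and second moment between $0$ and

$$Ca_t\phi^2\le C(\log t)^4t^{-3\alpha-\beta}.$$

This bound is summable. By Doob's inequality, for large $t_0$ the probability that $\tau<\infty$ and $|z_\tau(\theta^*)-1/3|>1/20$ is at most $1/4$.

The increment of $D_t$ satisfies

$$|D_{t+1}-D_t|\le Ca_tg_t,\qquad\operatorname{sgn}(D_t)\,\mathbb E_t[D_{t+1}-D_t]\le-c(\log t)^2a_t^2g_t^2.$$

By Hoeffding's lemma, there is $c_0>0$, independent of $t_0$, such that for $t_0\le t<\tau$,

$$\mathbb E_t\exp\big(\lambda\operatorname{sgn}(D_t)(D_{t+1}-D_t)\big)\le1\quad\text{for }0\le\lambda\le c_0(\log t)^2.\tag{12}$$

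Take $t_0$ so large that these increments are at most $1/20$ in absolute value. If $|D_\tau|>1/10$, there is a time $r\in[t_0,\tau)$ such that $|D_r|\le1/20$ and $\operatorname{sgn}D_t$ is constant on $[r,\tau]$.

Fix $r$ and put $\lambda=c_0(\log r)^2$. By (12), the process $\exp(\lambda\operatorname{sgn}(D_r)(D_t-D_r))$, $t\ge r$, is a supermartingale when stopped at $\tau$ or at the first change of sign. The maximal inequality bounds the probability of the event just described by $\exp(-c_0(\log r)^2/20)$. For large $t_0$, these bounds sum over $r\ge t_0$ to at most $1/4$. Hence $\mathbb P(\tau<\infty)\le1/2$, which proves Theorem 5. ∎

## V. EXAMPLES

### 5.1 With signals that cancel

This example shows that Theorem 2 can fail when neither (a) nor (b) holds. Take two agents, $a_{ij}(t)=1/2$ for all $i,j,t$, and uniform priors on $\{\theta^*,\theta_+,\theta_-\}$. Under $\theta^*$, both agents see the same fair coin $s\in\{-1,1\}$, tossed afresh in each period. At odd $t$, all likelihoods equal $1/2$. At even $t$,

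$$\ell_{1,t}(s|\theta_\pm)=\tfrac12(1\pm s/2),\qquad\ell_{2,t}(s|\theta_\pm)=\tfrac12(1\mp s/2).$$

If the beliefs are uniform at an even time $t$, then

$$\mu_{1,t+1}(\theta_\pm)=\tfrac13(1\pm s/4),\qquad\mu_{2,t+1}(\theta_\pm)=\tfrac13(1\mp s/4),$$

and the next step makes them uniform again. Assumptions 1–3 hold, $I(\theta_\pm)=\infty$, and either agent alone would learn. Together, they neither converge, agree nor learn.

### 5.2 With fading signals

Take a doubly stochastic network that satisfies Assumption 5 with $a_{ii}(t)=a>0$, and two states with positive priors. Under $\theta^*$, all signals are independent fair coins. Under $\theta$, let

$$\ell_{i,t}(s|\theta)=\tfrac12\big(1+s\gamma/\sqrt{t+1}\big),\qquad0<\gamma<1.$$

Then $\delta_t$ can be taken to tend to zero, and $J_t(\theta)\sim(a^2\gamma^2/n)\log t$. Theorem 4 gives

$$\mu_{i,t}(\theta)=t^{-a^2\gamma^2/(2n)+o(1)}\quad\text{almost surely}.$$

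An isolated Bayesian is the case $n=a=1$, with exponent $\gamma^2/2$. The network rejects the same state, but its exponent is smaller by the factor $a^2/n$.

## VI. CONCLUSIONS

We have extended the theorem of Liu and Wang from i.i.d. signals to arbitrary correctly modeled signal processes. Under lower bounds on self-reliance and influence, infinite flow, no cancellation and a positive prior on the truth, beliefs converge to a consensus and merge strongly to the truth. A viable state is eliminated exactly when the Hellinger series diverges. For deterministic networks, the network conditions are necessary if every informative sequence of independent signals is to be learned. For mixing networks and regular models, we obtained the speed of learning and the threshold $3\alpha+\beta=1$.

Two questions remain open. Theorem 3 does not characterize random networks. In addition, the counterexample for $\alpha>0$ in Theorem 5 uses likelihoods that depend on past signals, and the threshold may be different for signals that are independent over time.

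## REFERENCES

1. Acemoglu, D. and A. Ozdaglar, "Opinion dynamics and learning in social networks," *Dynamic Games and Appl.*, Vol. 1, No. 1, pp. 3–49 (2011).
2. Kakutani, S., "On equivalence of infinite product measures," *Ann. Math.*, Vol. 49, No. 1, pp. 214–224 (1948).
3. Kabanov, Yu., R. Liptser, and A. Shiryaev, "On the question of absolute continuity and singularity of probability measures," *Math. USSR-Sb.*, Vol. 33, No. 2, pp. 203–221 (1977).
4. Blackwell, D. and L. Dubins, "Merging of opinions with increasing information," *Ann. Math. Stat.*, Vol. 33, No. 3, pp. 882–886 (1962).
5. DeGroot, M., "Reaching a consensus," *J. Am. Stat. Assoc.*, Vol. 69, No. 345, pp. 118–121 (1974).
6. Jadbabaie, A., P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, Vol. 76, No. 1, pp. 210–225 (2012).
7. Epstein, L., J. Noor, and A. Sandroni, "Non-Bayesian learning," *B.E. J. Theor. Econ.*, Vol. 10, No. 1 (2010).
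8. Liu, Q. and X. Wang, "Social learning in networks with time-varying topologies," *Asian J. Control*, Vol. 16, No. 5, pp. 1342–1349 (2014).
9. Parasnis, R., M. Franceschetti, and B. Touri, "Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity," arXiv:2010.06695 (2020).
10. Touri, B. and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, Vol. 59, No. 2, pp. 437–448 (2014).
11. Molavi, P., A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, Vol. 86, No. 2, pp. 445–490 (2018).
12. Oukaci, S., P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611 (2026).
13. Kayaalp, M., Y. İnan, E. Telatar, and A. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741 (2022).
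14. Parasnis, R., M. Franceschetti, and B. Touri, "A Perron-Frobenius theorem for strongly aperiodic stochastic chains," arXiv:2204.00573 (2022).
15. Kolmogorov, A., "Zur Theorie der Markoffschen Ketten," *Math. Ann.*, Vol. 112, pp. 155–160 (1936).
16. Robbins, H. and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," *Optimizing Methods in Statistics*, Rustagi, J. (Ed.), Academic Press, New York, pp. 233–257 (1971).
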